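# MsWin: Optimal Nesterov Acceleration with Constant Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Nesterov's $O(1/k^2)$ rate relies on a momentum coefficient that changes at every iteration. Practical accelerators such as Win and Win2 instead combine a few sequences with constant coefficients and weight decay. This work determines what such methods can achieve on smooth convex problems. With $q$ sequences, the best guarantee valid at all iterations $k$ has the form $\mathcal C\,LD_0^2/\min(k,T)^2$, where $D_0$ is the diameter of the initial sublevel set and
$$\mathcal C=\Theta\Big(\min_{j\le q}j^2T^{1/j}\Big).$$
Thus each added sequence gives a polynomial gain, until a barrier of $\log^2T$ that unlimited memory cannot break. The bound is attained by a simple multi-scale method, MsWin, which also accepts Adam-type preconditioners and tracks drifting objectives at a nearly minimax rate. When the error is normalized by the initial distance instead, we show that Win without weight decay never improves on the $1/k$ rate. In that setting the optimal constant-coefficient complexity is $\Theta(\varepsilon^{-1/2}\log(1/\varepsilon))$, attained by two sequences with weight decay.

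**Keywords:** Nesterov Acceleration, Time-Invariant Methods, Multiple Momentum Sequences, Weight Decay, Lower Bounds

## 1. Introduction

Momentum is a standard part of network training, and its usual justification comes from the problem
$$\min_{x\in\mathbb R^d}F(x),\tag{1}$$
where $F$ is convex and $L$-smooth with minimum value $F^*$. Nesterov's method reduces the error from $O(1/k)$ to $O(1/k^2)$ by using a momentum coefficient close to $1-3/k$ (Nesterov, 2018). Most practical optimizers do not follow this schedule. Win (Zhou et al., 2024) couples a conservative and an aggressive sequence through fixed ratios, and integrates weight decay into the coupling. Win2 extends this to $q$ sequences.

With exact gradients, a fixed metric and constant hyper-parameters, such a scheme queries the points
$$y_k=y_0-\frac1L\sum_{i<k}h_{k-i}\nabla F(y_i)\tag{2}$$
for a fixed real kernel $(h_n)_{n\ge1}$. We call (2) a *constant-coefficient method*. It has *$q$ sequences* if $h_n=\mathbf c^\top\mathbf A^{n-1}\mathbf b$ for some $\mathbf A\in\mathbb R^{q\times q}$ and $\mathbf b,\mathbf c\in\mathbb R^q$. This covers every fixed linear update of $q$ stored vectors, counting momentum buffers. It also covers weight decay, with $y_0$ as the origin. The case $q=\infty$ allows any kernel.

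Zhou et al. (2024) observe that extra sequences help and that the gain soon diminishes. Their complexity bounds, however, are the same for Win and Win2. We therefore ask "*how much acceleration is possible with constant coefficients, and what do extra sequences and weight decay contribute to it?*"

**Contributions:** We answer these questions for problem (1) up to absolute constants.

Firstly, we find the optimal trade-off between memory and acceleration. Suppose a method must stay within a factor $\mathcal C$ of Nesterov's rate at every iteration up to $T$, with the error normalized by the diameter of the initial sublevel set. The smallest possible $\mathcal C$ has the following order (Theorem 3).

| Sequences | $1$ | $2$ | $3$ | $q\le\log T$ | $q\ge\log T$, including $\infty$ |
|---|---|---|---|---|---|
| Optimal $\mathcal C$ | $T$ | $T^{1/2}$ | $T^{1/3}$ | $q^2T^{1/q}$ | $\log^2T$ |

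We also characterize the rates attainable without a horizon. For instance, $\log^{2+\epsilon}k/k^2$ is attainable for every $\epsilon>0$, while $\log^2k/k^2$ is not.

Secondly, we give an optimal method, *Multi-scale Win* (MsWin), and analyze it with stochastic gradients, varying preconditioners and drifting objectives (Theorem 1). It has no iteration counter, so it regains its accelerated rate after an unannounced change of objective. Under a drift of $\delta$ per step its error settles at $\tilde O(\delta^{2/3})$ without knowledge of $\delta$. No deterministic first-order algorithm improves this exponent (Theorem 2).

Finally, we identify the role of weight decay when the error is normalized by the initial distance (Theorem 4). No constant-coefficient method then accelerates at all iterations. A method that does not forget old gradients cannot accelerate at any iteration. Weight decay supplies this forgetting, and Nesterov momentum with weight decay is optimal among all methods (2) for reaching a prescribed accuracy.

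**Comparison with Win.** Zhou et al. (2024) prove stationarity bounds for nonconvex problems and evaluate their methods on networks. Our results concern convex problems, and we report no experiments. MsWin keeps their idea of mixing conservative and aggressive sequences, but couples the sequences differently.

## 2. Related Work

For constant momentum on smooth convex functions, the standard guarantees are $O(1/k)$ (Ghadimi et al., 2015). The closest lower bound is due to Arjevani and Shamir (2016), who show that a fixed finite-memory method with time-invariant coefficients needs $\Omega(L/\varepsilon)$ iterations. That result concerns one method as $\varepsilon\to0$. It does not say how long an accelerated phase can last, or how this depends on memory. Lessard et al. (2016) study the same linear systems under strong convexity.

Mixtures of moving averages appear in AggMo (Lucas et al., 2019) and AdEMAMix (Pagliardini et al., 2025). On quadratics with power-law spectra, Yarotsky and Velikanov (2025) prove that stationary finite memory preserves the asymptotic exponent of gradient descent. The closest upper bound is due to Yarotsky (2025), who nearly doubles that exponent with infinite memory and proposes rational approximations to the resulting method. Geometrically spaced time scales come from this line of work. To our knowledge, neither an accelerated guarantee at all iterations beyond quadratics nor a matching memory trade-off was known.

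Other routes to acceleration give up constant coefficients. Stepsize schedules alone reach the silver exponent (Altschuler and Parrilo, 2025), which is optimal for predetermined schedules (Ye and Liu, 2026; Jeong and Hong, 2026). Adaptive restarts (O'Donoghue and Candès, 2015) and closed-loop damping (Attouch et al., 2023) choose coefficients from the trajectory. These methods lie outside (2).

## 3. Multi-scale Win Acceleration

We derive MsWin in Sec. 3.1, apply it to SGD and Adam-type metrics in Sec. 3.2, and analyze it in Sec. 3.3.

### 3.1 Derivation

We allow a composite objective $F_k=f_k+\varphi$ that may change with $k$. The closed convex term $\varphi$ can encode an $\ell_2$ penalty or a constraint. Let $S_k\succ0$ be the metric of the base optimizer, with the stepsize absorbed into it. Write $\langle x,x'\rangle_k=x^\top S_kx'$, with norm $\|\cdot\|_k$.

Following the proximal point view of Zhou et al. (2024), we minimize a linearized loss plus proximal terms centered at $q$ anchors:
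$$x_{k+1}=\arg\min_x\ \langle g_k,x\rangle+\varphi(x)+\sum_{j=1}^q\frac{a_j}2\big\|x-x_k-p_k^{(j)}\big\|_k^2,\qquad \sum_ja_j=1 .$$
The last anchor is conservative, with $p_k^{(q)}=0$. The others extrapolate along moving averages $p^{(j)}_k$ of past displacements. Completing the square gives Algorithm 1.

> **Algorithm 1: MsWin**
>
> **Input:** $x_0\in\operatorname{dom}\varphi$ and coefficients $(a_j,\theta_j)_{j\le q}$. Set $p_0^{(j)}=0$, and keep $p_k^{(q)}=0$ throughout.
>
> **for** $k=0,1,\dots$ **do**
> 1. $y_k=x_k+\sum_ja_jp_k^{(j)}$
> 2. Obtain an estimate $g_k$ of $\nabla f_k(y_k)$ and a metric $S_k$.
> 3. $x_{k+1}=\arg\min_x\ \langle g_k,x\rangle+\varphi(x)+\frac12\|x-y_k\|_k^2$
> 4. $p_{k+1}^{(j)}=(1-\theta_j)p_k^{(j)}+\theta_j(x_{k+1}-x_k)$ for $j<q$

For a horizon $T\ge1$ we take
$$\theta_j=T^{-(j-1)/q},\qquad a_j=\theta_j/q\quad(j\ge2),\qquad a_1=1-\sum_{j\ge2}a_j.\tag{3}$$
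Sequence $j$ damps motion whose frequency is near $\theta_j$ and barely slows steadier motion. All time scales are therefore damped at once, and no schedule is needed to select among them.

### 3.2 Application to SGD and Adam

The choice $S_k=I/\eta$ gives accelerated SGD. With exact gradients, $q=1$ is then gradient descent and $q=2$ is Nesterov's method with constant momentum.

For Adam's metric, take $S_k=\operatorname{diag}(\sqrt{v_k+\nu})/\eta$ with $v_k=(1-\beta_2)v_{k-1}+\beta_2g_k^2$ and $v_0=g_0^2$. For $L$-smooth convex losses, Assumption 1 below holds when $\eta\le\sqrt\nu/(4L)$. If $\|g_k\|_\infty\le c_\infty$, the metric drift in Assumption 3 is at most $\beta_2c_\infty^2/\nu$.

### 3.3 Convergence Analysis

**Assumption 1 (Convexity and smoothness).** The functions $f_k$ are deterministic, convex and differentiable. For all $x,y$, they satisfy $f_k(x)\le f_k(y)+\langle\nabla f_k(y),x-y\rangle+\frac18\|x-y\|_k^2$.

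**Assumption 2 (Bounded region).** A fixed convex set $\mathcal X$ contains every $x_k$ and a minimizer of every $F_k$. Its diameter is at most $D$ in every norm $\|\cdot\|_k$.

**Assumption 3 (Noise and drift).** The error $\xi_k=g_k-\nabla f_k(y_k)$ has mean zero given the past, and $\mathbb E[\xi_k^\top S_k^{-1}\xi_k]\le\sigma^2$. Moreover,
$$\sup_{\mathcal X}|f_{k+1}-f_k|\le\delta,\qquad (1+\mu)^{-1}S_k\preceq S_{k+1}\preceq(1+\mu)S_k,$$
where $\mu\le1$ and $\sigma^2+\delta\le D^2$. The metric $S_k$ may depend on $g_k$.

Throughout, $c$ and $C$ denote positive absolute constants, and $F_k^*=\min F_k$. For problem (1), $D_0$ is the Euclidean diameter of $\{x:F(x)\le F(y_0)\}$.

**Theorem 1.** *Let $\Gamma=q^2T^{1/q}$. Algorithm 1 with coefficients (3) has the following properties.*

*a) Under Assumptions 1–3, for every $k\ge1$,*
$$\mathbb E\,[F_k(x_k)-F_k^*]\le C\,\Gamma D^2\Big(\frac1{\min(k,T)}+\mu\Big)^2+C\big(\Gamma D^2(\sigma^2+\delta)^2\big)^{1/3}.$$

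*b) Suppose the assumptions hold only from iteration $k_0$ onward, and the earlier iterates lie in $\mathcal X$. Then a) holds for $k>k_0$, with $\min(k-k_0,T)$ in place of $\min(k,T)$.*

*c) On problem (1), with exact gradients and $S_k=4LI$, for every $k\ge1$,*
$$\max\{F(x_k),F(y_k)\}-F^*\le \frac{C\,\Gamma LD_0^2}{\min(k,T)^2}.$$

The proof is in Appendix C.1. Taking $q=\lceil\log T\rceil$ gives $\Gamma=O(\log^2T)$.

The coefficients (3) do not depend on $D,\sigma,\delta,\mu$ or $k_0$. In the standard bound for scheduled Nesterov momentum, oracle errors accumulate linearly in $k$ (Devolder et al., 2014). In a) they do not accumulate. The same bound shows that a moving metric leaves the rate intact for about $1/\mu$ iterations.

Drift in the supremum norm is the measure of nonstationarity used by Besbes et al. (2015). The next result shows that our dependence on it is optimal up to $\log^{2/3}T$, even among algorithms that know $\delta$.

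**Theorem 2.** *Let $0<\delta\le L/8$, $N\ge1$ and $d\ge3N+3$. Consider any deterministic algorithm that, in round $k$, chooses $x_k,y_k\in\mathbb R^d$ and then observes $f_k(y_k)$ and $\nabla f_k(y_k)$. There are $L$-smooth convex functions with $\sup|f_{k+1}-f_k|\le\delta$ such that*
$$f_k(x_k)-\min_{\|x\|_2\le1}f_k(x)\ge\tfrac15(L\delta^2)^{1/3}\qquad\text{for all }k\le N.$$

The proof is in Appendix C.2.

## 4. Limits of Constant-Coefficient Acceleration

For a method (2), define the worst-case errors
$$\rho_k=\sup\frac{F(y_k)-F^*}{LD_0^2},\qquad r_k=\sup\frac{F(y_k)-F^*}{L\|y_0-x^*\|_2^2}.$$
The suprema range over all dimensions, instances of (1), starting points and minimizers $x^*$. The error is measured at the query points $y_k$. Our lower bounds in this section do not cover a separately averaged output.

### 4.1 The Value of Each Sequence

Let $\mathcal C_q(T)$ be the infimum of $\sup_{k\ge1}\min(k,T)^2\rho_k$ over all methods with $q$ sequences.

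**Theorem 3.** *a) For every $T\ge2$ and $q\in\{1,2,\dots,\infty\}$,*
$$c\min_{1\le j\le q}j^2T^{1/j}\ \le\ \mathcal C_q(T)\ \le\ C\min_{1\le j\le q}j^2T^{1/j}.$$

*b) Let $\ell:[1,\infty)\to[1,\infty)$ be nondecreasing, with $\ell(k)/k^{1/3}$ eventually nonincreasing. Some method (2) satisfies $\rho_k=O(\ell(k)^2/k^2)$ if and only if*
$$\sum_{k\ge1}\frac1{k\,\ell(k)}<\infty .$$

The proof is in Appendix D.1. Both upper bounds are attained by MsWin. Both lower bounds already hold on one-dimensional quadratics, so general convex functions cost only a constant factor more.

The lower bound comes from a conservation law (Lemma 8). To damp oscillations fast enough, a method must give up about $\mathcal C^{-1/2}$ of its speed at each dyadic time scale. Its total speed is bounded and there are about $\log T$ scales, so $\mathcal C\gtrsim\log^2T$. A method with $q$ sequences can supply damping near only $q$ scales, which produces the factor $T^{1/q}$.

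### 4.2 The Value of Weight Decay

Nesterov's schedule gives $O(1/k^2)$ in terms of the initial distance, which can be much smaller than $D_0$. The next theorem shows that this is impossible with constant coefficients, and identifies what remains possible.

**Theorem 4.** *a) If $0\le h_i\le\beta h_k$ for all $i\le k$, then $r_k\ge1/(16\beta k+4)$.*

*b) Every method (2) has $\limsup_{k\to\infty}kr_k\ge1/(32\pi)$.*

*c) Let $N(\varepsilon)$ be the least $N$ for which some method (2) has $r_k\le\varepsilon$ for all $k\ge N$. As $\varepsilon\to0$,*
$$N(\varepsilon)=\Theta\big(\varepsilon^{-1/2}\log(1/\varepsilon)\big).$$
*This order is attained by constant Nesterov momentum with weight decay $\varepsilon L$.*

The proof is in Appendix D.2. Part b) shows that $D_0$ cannot be replaced by the initial distance in Theorem 3 b).

Part a) applies to Win- and Win2-accelerated SGD with constant stepsizes, no weight decay and a momentum buffer started at zero. Their couplings are convex combinations, so a unit update permanently moves each sequence by an amount between the smallest and largest stepsizes. Momentum adds only nonnegative weights. Hence a) holds with $\beta$ equal to the ratio of these stepsizes, which by default is $2$ for Win and $8$ for Win2. Tuning the base stepsize and momentum to the horizon does not help.

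The upper bound in c) is the classical regularization argument. Its logarithm can be removed by decreasing the regularizer over time (Allen-Zhu and Hazan, 2016). Our lower bound shows that no constant-coefficient method removes it, whatever its memory.

## 5. Conclusion

We have determined, up to absolute constants, how well constant-coefficient methods accelerate smooth convex minimization. Extra sequences extend acceleration to all iterations at once, at the optimal price $\min_{j\le q}j^2T^{1/j}$. Weight decay makes acceleration possible in terms of the initial distance, where two sequences are already optimal for a prescribed accuracy. Whether a similar hierarchy holds for nonconvex training remains open.

---

Appendix A fixes notation and Appendix B states four lemmas. Appendices C and D prove the theorems of Secs. 3 and 4. Appendix E proves the lemmas.

## Appendix A. Notations

We write $a\lesssim b$ for $a\le Cb$.

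**Upper bounds.** Put $m_j=a_j/\theta_j$. We call the coefficients *admissible* if
$$1=\theta_1\ge\theta_2\ge\dots>0,\qquad \sum_ja_j=1,\qquad 0<m_j\le1,\qquad\sum_jm_j\le2 .$$
We allow $q=\infty$, in which case no buffer is frozen and $a_q$ is read as $0$. The coefficients (3) are admissible, with $m_j\ge1/q$. Define $\varrho=\sigma^2+\delta$ and
$$\Delta_k=x_{k+1}-x_k,\qquad d_k^{(j)}=\Delta_k-p_k^{(j)},\qquad \gamma_k=y_k-x_{k+1}=-\sum_ja_jd_k^{(j)} .$$
The dissipation and the energy are
$$Q_k=\sum_ja_j\|d_k^{(j)}\|_k^2,\qquad \mathcal E_k=F_k(x_k)-F_k^*+\frac12\sum_jm_j\|p_k^{(j)}\|_k^2,\qquad E_k=\mathbb E\,\mathcal E_k .$$
By convexity, $\|\gamma_k\|_k^2\le Q_k$.

For $j<q$, let $z_{-1}^{(j)}=x_0$ and $z_k^{(j)}=(1-\theta_j)z_{k-1}^{(j)}+\theta_jx_k$. These points lie in $\mathcal X$, and induction gives
$$p_k^{(j)}=z_k^{(j)}-z_{k-1}^{(j)}=\theta_j\big(x_k-z_{k-1}^{(j)}\big).\tag{4}$$
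In particular, $p_k^{(j)}$ has norm at most $\theta_jD$.

**Lower bounds.** In Appendix D and Lemmas 7–8 we scale to $L=1$. Let $G(\zeta)=\sum_{n\ge1}h_n\zeta^n$. Let $\pi_k(\lambda)$ be the iterate $y_k$ on $F(x)=\lambda x^2/2$ with $y_0=1$, for $\lambda\in(0,1]$. By (2), as formal power series,
$$\sum_{k\ge0}\pi_k(\lambda)\zeta^k=\frac1{(1-\zeta)(1+\lambda G(\zeta))}.\tag{5}$$

## Appendix B. Auxiliary Lemmas

### B.1 Lemmas for MsWin

Both lemmas assume admissible coefficients and Assumptions 1–3.

**Lemma 5.** *For $w\in\operatorname{dom}\varphi$ determined before $g_k$ is drawn,*
$$\mathbb E[F_k(x_{k+1})-F_k(w)]\le\mathbb E\big[\langle\gamma_k,x_{k+1}-w\rangle_k+\tfrac14Q_k\big]+2\sigma^2.\tag{6}$$
*Moreover,*
$$E_{k+1}\le(1+\mu)E_k-\tfrac14\mathbb EQ_k+4\varrho .\tag{7}$$
*In the noiseless case these inequalities do not require $\mathcal X$ to be bounded. Finally, $E_k\le16D^2$ for $k\ge1$.*

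**Lemma 6.** *There is an absolute constant $C_1\ge1$ with the following property. Let $t\ge1$ and $E_t\le\omega^2D^2$. If an integer $n$ and an index $j$ satisfy*
$$n\ge\frac{C_1}{m_j\omega}\max\Big(\frac\omega{\theta_j},\frac{\theta_j}\omega\Big),\qquad n\mu\le1,\qquad C_1n\varrho\le\omega^2D^2,$$
*then $E_{t+n}\le\omega^2D^2/4$.*

### B.2 Lemmas for General Kernels

**Lemma 7.** *Suppose $\sup_k|\pi_k(\lambda)|<\infty$ for each $\lambda\in(0,1]$. Then $G$ is analytic in the unit disc and omits $(-\infty,-1]$. Also $|G(\zeta)|\le4|\zeta|/(1-|\zeta|)^2$ and $|h_1|\le4$.*

**Lemma 8.** *Let $A,T\ge1$, and suppose*
$$\sqrt\lambda\,|\pi_k(\lambda)|\le\frac A{\min(k,T)}\qquad(k\ge1,\ 0<\lambda\le1).\tag{8}$$
*For $u\in(0,1]$ define*
$$t(u)=\big(1+G(\tfrac1{1+u})\big)^{-1/2},\qquad\Phi(u)=u/t(u).$$
*Then $0<\Phi\le3$ and $0\le u\Phi'\le2\Phi$. Moreover, for an absolute $c_0\in(0,1]$ and $\kappa=c_0/A$,*
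$$\max\Big\{u\Phi'(u),\ \frac1{T\,t(u)}\Big\}\ge\kappa\qquad(3/T\le u\le1).\tag{9}$$

## Appendix C. Proofs of Main Results in Sec. 3

### C.1 Proof of Theorem 1

**a)** Put $B=T^{1/q}$, so that $\theta_j=B^{1-j}$ and $\theta_q=B/T$. For each $\omega\in[\sqrt B/T,4]$, some $j$ has $\max(\omega/\theta_j,\theta_j/\omega)\le4\sqrt B$. Set
$$n(\omega)=\lceil4C_1\sqrt\Gamma/\omega\rceil\le8C_1\sqrt\Gamma/\omega .$$
Lemma 6 applies with $n=n(\omega)$ whenever $\omega_*\le\omega\le4$, where
$$\omega_*=\max\Big\{\frac{\sqrt B}T,\ 8C_1\sqrt\Gamma\,\mu,\ \Big(\frac{8C_1^2\sqrt\Gamma\varrho}{D^2}\Big)^{1/3}\Big\}.$$

Let $\omega_i=2^{2-i}$. By Lemma 5, $E_k\le\omega_0^2D^2$ for all $k\ge1$. Lemma 6 holds at every starting time. Induction on $i$ therefore shows that, if $\omega_i\ge\omega_*$, then
$$E_k\le\omega_i^2D^2\qquad\text{for all }k\ge1+\sum_{l<i}n(\omega_l).$$
This threshold on $k$ is at most $8C_1\sqrt\Gamma/\omega_i$.

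Given $k$, put $\bar\omega=\max(\omega_*,8C_1\sqrt\Gamma/k)$. If $\bar\omega\ge4$, use Lemma 5. Otherwise use the smallest $\omega_i\ge\bar\omega$. In both cases $E_k\le4\bar\omega^2D^2$, which proves a).

**b)** The proofs of Lemmas 5 and 6 use the earlier history only through (4) and the fact that $z_k^{(j)}\in\mathcal X$. The argument for a) can thus start at $k_0$.

**c)** Here $\mu=\varrho=0$, so (7) gives $\mathcal E_k\le\mathcal E_0=F(x_0)-F^*$. Every $x_k$ therefore lies in the initial sublevel set, and Assumption 2 holds with $D^2=4LD_0^2$. The proof of a) bounds $\mathcal E_k$.

For the query points, smoothness and $\|\nabla F\|_2^2\le2L(F-F^*)$ give
$$F(y_k)-F^*\le2(F(x_k)-F^*)+L\|y_k-x_k\|_2^2\le2\mathcal E_k,$$
where the last step uses convexity and $a_j\le m_j$. ∎

### C.2 Proof of Theorem 2

We use a moving version of the smoothed maximum construction (see Guzmán and Nemirovski, 2015). Put $\alpha=\sqrt{L\delta}/2$. In round $k$, choose a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to all $x_i,y_i$ with $i\le k$. Define
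$$\phi_k(x)=\max_{0\le i\le N}\big\{\alpha\langle e_i,x\rangle-\delta|i-k|\big\},\qquad f_k(x)=\min_w\Big\{\phi_k(w)+\frac L2\|w-x\|_2^2\Big\}.$$
Each $f_k$ is convex and $L$-smooth, and $|f_{k+1}-f_k|\le\delta$.

We check that this construction is consistent. The proximal point of an $\alpha$-Lipschitz function lies within $\alpha/L$ of its argument. On the ball of radius $2\alpha/L$ about $y_k$, piece $k$ is at least $-\delta/2$, and every piece $i>k$ is at most $-\delta/2$. Hence the answer in round $k$ depends only on $e_0,\dots,e_k$.

Piece $k$ alone gives $f_k(x_k)\ge-\alpha^2/(2L)=-\delta/8$. Let $n=\lfloor(L/(8\delta))^{1/3}\rfloor\ge1$, and let $x=-(2n)^{-1/2}\sum_{|i-k|<n}e_i$, with the sum restricted to $0\le i\le N$. Then $\|x\|_2\le1$ and
$$f_k(x)\le\phi_k(x)\le-\min(\alpha/\sqrt{2n},\ \delta n)=-\delta n .$$
The gap is at least $\frac78\delta n\ge\frac7{32}(L\delta^2)^{1/3}$. ∎

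## Appendix D. Proofs of Main Results in Sec. 4

### D.1 Proof of Theorem 3

**a)** In the setting of Theorem 1 c), MsWin with $j$ anchors is a method (2) with $j$ sequences. This proves the upper bound.

For the lower bound, fix a method with $\mathcal C=\sup_k\min(k,T)^2\rho_k<\infty$. The quadratics in (5) have $D_0=2$, so $\lambda\pi_k^2\le8\mathcal C/\min(k,T)^2$. Lemma 7 gives $\pi_1(1/8)\ge1/2$, and hence $\mathcal C\ge1/256$. Thus (8) holds with $A=16\sqrt{\mathcal C}\ge1$. It remains to show
$$1/\kappa\gtrsim\min_{j\le q}jT^{1/(2j)} .$$

Put $t_*=6/(\kappa T)$. By (9),
$$u\Phi'(u)\ge\kappa\qquad\text{whenever }3/T\le u\le1\text{ and }t(u)\ge t_* .\tag{10}$$

*Step 1: arbitrary memory.* Since $t(u)\ge u/3$, (10) applies on $[3t_*,1]$. Integration gives $3\ge\kappa\log(\kappa T/18)$, which also holds trivially if that interval is empty. As $\kappa\le1$, this implies
$$1/\kappa\ge\tfrac17\log T.\tag{11}$$

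*Step 2: separated time scales.* Let $q<\infty$. Passing to a minimal realization can only decrease $q$, and leaves only those eigenvalues of $\mathbf A$ that are poles of $G(1/z)$. By Lemma 7, we may therefore assume that $uI+\mathbf N$ is invertible for all $u>0$, where $\mathbf N=I-\mathbf A$. For the zero kernel we take $q=1$ and $\mathbf A=0$. We will prove
$$T\le\Big(8+\frac{76}{\kappa q}\Big)^{2q}.\tag{12}$$

Put $t_1=\kappa/100$, and assume first that $t_1\ge t_*$. From (9) and $u\Phi'\le2\Phi$ we get $t(3/T)\le t_*$, while $t(1)\ge1/3$. For each level $\tau\in[t_*,t_1]$, let $u(\tau)$ be the largest $u\in[3/T,1]$ with $t(u)=\tau$. By the intermediate value theorem, $u(\tau)$ increases with $\tau$. So $\phi(\tau)=\Phi(u(\tau))$ is nondecreasing. Extend $\phi$ as a constant below $t_*$.

For $l=1,\dots,q-1$, let $n_l$ be the least positive integer $n$ such that
$$1+\frac4\kappa\Big(\phi(t_l)-\phi\big(t_l/(4n)^2\big)\Big)\le n,$$
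and set $t_{l+1}=t_l/(4n_l)^2$. Write $\phi_l=\phi(t_l)$. Minimality gives $n_l\le2+\frac4\kappa(\phi_l-\phi_{l+1})$, so
$$\sum_{l=1}^{q-1}n_l\le2q+12/\kappa .\tag{13}$$

*Step 3: a rank obstruction.* We claim that $t_q<t_*$. Suppose not, and let $u_l=u(t_l)=t_l\phi_l$. Consider
$$Z(u)=\Phi(u)^2-u^2-h_1u .$$
Since $G(1/(1+u))=\mathbf c^\top(uI+\mathbf N)^{-1}\mathbf b$ and $h_1=\mathbf c^\top\mathbf b$,
$$Z(u)=-\mathbf c^\top\mathbf N\mathbf b+\mathbf c^\top\mathbf N^2(uI+\mathbf N)^{-1}\mathbf b .$$
Form the matrix of divided differences, with derivatives on the diagonal:
$$\Lambda_{ij}=\frac{Z(u_i)-Z(u_j)}{u_i-u_j}=-\mathbf c^\top(u_iI+\mathbf N)^{-1}\mathbf N^2(u_jI+\mathbf N)^{-1}\mathbf b .\tag{14}$$
Its rank is at most that of $\mathbf N$. This is the classical Loewner rank bound (see Antoulas and Anderson, 1986).

We show that $\Lambda$ is positive definite. The term $u^2+h_1u$ contributes at most $6$ in absolute value to each entry. By (10),
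$$t_i\Lambda_{ii}\ge2u_i\Phi'(u_i)-6t_i\ge\kappa .$$
For $i<j$ we have $u_j\le u_i/16$, and therefore
$$\sqrt{t_it_j}\,|\Lambda_{ij}|\le\big(4(\phi_i-\phi_j)+\kappa\big)\sqrt{\frac{t_j}{t_i}}\le\kappa\prod_{l=i}^{j-1}\frac{1+4(\phi_l-\phi_{l+1})/\kappa}{4n_l}\le\kappa\,4^{i-j}.$$
In each row of the scaled matrix, the off-diagonal absolute values sum to at most $2\kappa/3$. Hence $\Lambda\succ0$, and so $\mathbf N$ is invertible.

It follows that $Z(0)=0$ and $Z'(0)=-h_1$. Add the node $u=0$ in (14). The enlarged matrix has size $q+1$ and rank at most $q$, so its Schur complement vanishes. With $\mathbf z_i=Z(u_i)/u_i$, this gives
$$-h_1=\mathbf z^\top\Lambda^{-1}\mathbf z\ge\mathbf z_1^2/\Lambda_{11}.$$
Let $Y=\phi_1/t_1$. Since $2\phi_1\ge u_1\Phi'(u_1)\ge\kappa$, we have $Y\ge50$. Also $\mathbf z_1\ge Y-5$ and $\Lambda_{11}\le4Y+6$. Thus $-h_1\ge(Y-5)^2/(4Y+6)>4$, contradicting Lemma 7. The claim follows.

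*Step 4: counting.* Set $n_0=7/\kappa$. Since $t_1/t_*=\kappa^2T/600$, the claim gives
$$T\le\prod_{l=0}^{q-1}(4n_l)^2 .$$
If $t_1<t_*$, the same inequality and (13) hold with $n_1=\dots=n_{q-1}=1$. The AM–GM inequality and (13) now yield (12).

If $T^{1/(2q)}\ge16$, then (12) gives $1/\kappa\ge qT^{1/(2q)}/152$. Otherwise, and also when $q=\infty$, the integer $j=\lceil\log_{256}T\rceil$ is at most $q$. In that case $jT^{1/(2j)}\le16j\lesssim1/\kappa$ by (11). This proves a).

**b)** Suppose $\rho_k=O(\ell(k)^2/k^2)$. For all large $T$, (8) holds with $A$ a fixed multiple of $\ell(T)$. For small $u$, apply (9) with $T=u^{-2}$. Then
$$\frac1{T\,t(u)}\le3u<\kappa,$$
because $\ell(u^{-2})=O(u^{-2/3})$. Hence $u\Phi'(u)$ is at least a fixed positive multiple of $1/\ell(u^{-2})$. Since $\Phi$ is bounded, $\int_0 du/(u\,\ell(u^{-2}))$ converges. This is equivalent to the stated series condition.

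Conversely, suppose the series converges. Then $s=\sum_{j\ge2}1/\ell(2^j)<\infty$. Run MsWin with $q=\infty$, $S_k=4LI$ and
$$\theta_j=2^{1-j},\qquad a_j=\frac{\theta_j}{s\,\ell(2^j)}\quad(j\ge2),\qquad a_1=1-\sum_{j\ge2}a_j .$$
These coefficients are admissible and define a method (2). As in Appendix C.1, the iterates $x_k$ stay in the initial sublevel set.

Apply Lemma 6 at $\omega_i=2^{2-i}$ with $j=\max(1,i-1)$. Summing the window lengths gives $\mathcal E_k\le\omega_i^2D^2$ for all $k\ge C_\ell2^i\ell(2^i)$, where $C_\ell\ge1$ depends only on $\ell$. For large $k$, take the largest $i$ with $C_\ell2^i\ell(k)\le k$. Then $2^i\le k$, so this bound applies and gives $\rho_k=O(\ell(k)^2/k^2)$. ∎

### D.2 Proof of Theorem 4

All three parts use the following instance:
$$F(v,z)=\tfrac18\big(v+\langle a,z\rangle\big)_+^2+\Psi(z),\qquad\|a\|_2=1,\qquad y_0=(1,0).\tag{15}$$
Here $\Psi\ge\Psi(0)=0$ is convex and $\frac12$-smooth. Thus $F$ is $1$-smooth and has a minimizer at distance $1$ from $y_0$. Writing $y_k=(v_k,z_k)$ and $\phi_k=\frac14(v_k+\langle a,z_k\rangle)_+$, we have
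$$z_k=-\sum_{i<k}h_{k-i}\big(\phi_ia+\nabla\Psi(z_i)\big),\qquad\phi_0=\tfrac14,\qquad\phi_i\ge0.\tag{16}$$
So the first gradient pushes the already optimal variable $z$ away, and all later pushes from that term have the same sign. Put $\hat\phi(\zeta)=\sum_k\phi_k\zeta^k$.

**a)** Let $H=\sum_{i\le k}h_i\le\beta kh_k$. Let $\Psi$ be the scalar Huber function with curvature $\frac12$ and maximal slope $\alpha$, so that $\Psi(z)\ge\alpha|z|-\alpha^2$.

On $\Psi$ alone, started at $1$, we have $y_k\ge1-\alpha H$. On (15) with $a=1$, (16) gives $-z_k\ge h_k/4-\alpha H$. Optimizing $\alpha$ in each case,
$$r_k\ge\frac{\max(1,h_k^2/16)}{4(H+1)}\ge\frac{\max(1,h_k^2/16)}{4(\beta kh_k+1)}.$$
The last expression is smallest at $h_k=4$, which proves a).

**b)** We may assume $r_k=O(1/k)$. Fix $\zeta\in(0,1)$, and put $\lambda=(1-\zeta)/4$ and $R(\zeta)=\sum_k\sqrt{r_k}\,\zeta^k$. Equation (5) gives
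$$\Big|\frac1{1+\lambda G(\zeta)}\Big|\le(1-\zeta)\sqrt{2/\lambda}\,R(\zeta).$$
On (15) with $a=1$ and $\Psi(z)=\lambda z^2/2$, we have $\sum_kz_k\zeta^k=-\hat\phi G/(1+\lambda G)$. The series $\hat\phi$ converges because $2\phi_k^2\le r_k$, and it is at least $1/4$. Hence
$$\Big|\frac{\lambda G(\zeta)}{1+\lambda G(\zeta)}\Big|\le4\lambda\sqrt{2/\lambda}\,R(\zeta).$$
The two fractions sum to $1$, so $R(\zeta)\ge(32(1-\zeta))^{-1/2}$. As $\zeta\uparrow1$, we have $\sum_{k\ge1}k^{-1/2}\zeta^k\sim\sqrt{\pi/(1-\zeta)}$. This proves b).

**c)** *Upper bound.* Scale so that $\|y_0-x^*\|_2=1$, and let $\varepsilon\le1$. The function $F_\varepsilon=F+\frac\varepsilon2\|\cdot-y_0\|_2^2$ has a minimizer $x_\varepsilon$ within distance $1$ of $y_0$. Nesterov's constant-momentum method on $F_\varepsilon$ is a two-sequence method (2). Its standard guarantee (Nesterov, 2018, Sec. 2.2) is
$$F_\varepsilon(x_k)-F_\varepsilon(x_\varepsilon)\le\tfrac{1+2\varepsilon}2\,e^{-k\sqrt{\varepsilon/(1+\varepsilon)}} .$$
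Strong convexity and $\|y_k-x_k\|_2\le\|x_k-x_{k-1}\|_2$ then give
$$F(y_k)-F^*\le\tfrac\varepsilon2+\|y_k-x_\varepsilon\|_2^2\le\tfrac\varepsilon2+\tfrac C\varepsilon\, e^{-k\sqrt{\varepsilon/2}} .$$

*Lower bound.* Suppose $r_k\le\varepsilon$ for all $k\ge N$, where $N\le c_1\varepsilon^{-1/2}\log(1/\varepsilon)$. We reach a contradiction when the absolute constant $c_1$, and then $\varepsilon$, are small enough. Lemma 7 applies. Put $\zeta_0=1-\varepsilon^{3/4}$.

We first show that $G(\zeta_0)$ is large. Let $\lambda=32\varepsilon$. On the circle $|\zeta|=1-4\sqrt\lambda$, Lemma 7 gives $|\lambda G|\le1/4$. Cauchy's formula in (5) yields $|\pi_k(\lambda)|\lesssim e^{8k\sqrt\lambda}\log(1/\varepsilon)$, and hence $\sum_{k<N}|\pi_k(\lambda)|\le\varepsilon^{-5/8}$. For $k\ge N$ we have $|\pi_k(\lambda)|\le1/4$. Therefore
$$0<\frac1{1+\lambda G(\zeta_0)}\le\varepsilon^{1/8}+\tfrac14\le\tfrac12 .$$
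So $b=1/G(\zeta_0)$ lies in $(0,32\varepsilon]$.

Next we use Chebyshev's formula (Achieser, 1956, Ch. II): for $y>1$,
$$\min_{\deg P\le N}\ \max_{|x|\le1}\Big|\frac1{x+y}-P(x)\Big|=\frac{(y-\sqrt{y^2-1})^N}{y^2-1}.$$
Let $e_N$ be the corresponding best error for $1/(b+\lambda)$ on $\lambda\in[\varepsilon,\frac12]$. Rescaling gives
$$e_N\gtrsim\varepsilon^{-1}e^{-CN\sqrt\varepsilon}\ge\varepsilon^{-7/8}.$$
By the alternation theorem, there are finitely many nodes $\lambda_i\in[\varepsilon,\frac12]$ and weights $w_i$ with $\sum_i|w_i|=1$ such that
$$\sum_iw_iP(\lambda_i)=0\quad(\deg P\le N),\qquad\sum_i\frac{w_i}{b+\lambda_i}=e_N .$$

Use (15) with $a_i=\sqrt{|w_i|}$ and $\Psi(z)=\frac12\sum_i\lambda_iz_i^2$. Fix the resulting sequence $(\phi_k)$. By (16), coordinate $i$ of $z_k$ equals $-a_iP_k(\lambda_i)$, where
$$P_k(\lambda)=\sum_{l<k}h_{k-l}\big(\phi_l-\lambda P_l(\lambda)\big)$$
is a polynomial of degree less than $k$. The sequence $(\phi_k)$ is bounded, and
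$$\sum_kP_k(\lambda_i)\zeta_0^k=\frac{\hat\phi(\zeta_0)}{b+\lambda_i}.$$

For $k>N$, the inequalities $\Psi(z_k)\le\varepsilon\le\lambda_i$ give $\sum_i|w_i|P_k(\lambda_i)^2\le2$. The weights annihilate all terms with $k\le N$. By Cauchy–Schwarz,
$$\frac{e_N}4\le\hat\phi(\zeta_0)\,e_N=\sum_{k>N}\zeta_0^k\sum_iw_iP_k(\lambda_i)\le\sqrt2\,\varepsilon^{-3/4}.$$
This contradicts $e_N\gtrsim\varepsilon^{-7/8}$. ∎

## Appendix E. Proofs of Auxiliary Lemmas

### E.1 Proof of Lemma 5

Optimality in Step 3 of Algorithm 1 gives $S_k\gamma_k-g_k\in\partial\varphi(x_{k+1})$. Together with Assumption 1, this yields
$$F_k(x_{k+1})-F_k(w)\le\langle\gamma_k,x_{k+1}-w\rangle_k+\tfrac18\|\gamma_k\|_k^2+\langle\xi_k,\gamma_k\rangle-\langle\xi_k,y_k-w\rangle .$$
The last term has mean zero. Young's inequality gives $\langle\xi_k,\gamma_k\rangle\le\frac18\|\gamma_k\|_k^2+2\xi_k^\top S_k^{-1}\xi_k$. This proves (6).

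For $j<q$ we have $p_{k+1}^{(j)}=p_k^{(j)}+\theta_jd_k^{(j)}$. Since $\theta_j\le1$,
$$\frac{m_j}2\Big(\|p_{k+1}^{(j)}\|_k^2-\|p_k^{(j)}\|_k^2\Big)\le a_j\langle\Delta_k,d_k^{(j)}\rangle_k-\frac{a_j}2\|d_k^{(j)}\|_k^2 .$$
This also holds for $j=q$, where the left side is zero and $d_k^{(q)}=\Delta_k$. The right sides sum to $-\langle\gamma_k,\Delta_k\rangle_k-Q_k/2$.

Add (6) with $w=x_k$. Measured with $F_k$ and $S_k$, the new expected energy is at most $E_k-\frac14\mathbb EQ_k+2\sigma^2$. Passing to $F_{k+1}$ and $S_{k+1}$ multiplies it by at most $1+\mu$ and adds at most $2\delta$. This proves (7).

Finally, (4) gives $\|\gamma_k\|_k^2\le Q_k\le4D^2$. It also bounds the second part of the energy by $D^2$. Taking $w$ in (6) to be a minimizer of $F_k$ in $\mathcal X$ gives $E_{k+1}\le4D^2+2\varrho\le16D^2$. ∎

### E.2 Proof of Lemma 6

Put $U=E_t+n\varrho$. Since $n\mu\le1$, (7) implies, for $t\le k\le t+n$,
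$$E_k\lesssim U,\qquad E_{t+n}\lesssim E_k+n\varrho,\qquad\sum_{l=t}^{t+n-1}\mathbb EQ_l\lesssim U.\tag{17}$$
All metrics in this window are within a factor $e$ of $S_t$. Write $\|\cdot\|=\|\cdot\|_t$. An overline denotes the expected average over $k=t,\dots,t+n-1$. Define
$$V=\overline{\|\Delta_k\|^2},\qquad K=\overline{\textstyle\sum_im_i\|p_k^{(i)}\|^2}.$$

*Step 1: the loss is controlled by the motion.* This is a discrete form of the virial argument in mechanics. Let $w\in\mathcal X$ minimize $F_t$. Put $M_k=\sum_im_ip_k^{(i)}$ and $W_k=\langle M_k,x_k-w\rangle_k$. Then $\|M_k\|_k^2\le2\sum_im_i\|p_k^{(i)}\|_k^2$ and
$$\gamma_k=M_k-M_{k+1}-a_q\Delta_k .$$
Consequently,
$$\langle\gamma_k,x_{k+1}-w\rangle_k\le W_k-W_{k+1}+\langle M_k,\Delta_k\rangle_k+\mu D\|M_{k+1}\|_k+a_qD\|\Delta_k\|_k .$$
We also have
$$F_{k+1}(x_{k+1})-F_{k+1}^*\le F_k(x_{k+1})-F_k(w)+2n\delta,$$
and, by convexity,
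$$\|p_{k+1}^{(i)}\|^2\le(1-\theta_i)\|p_k^{(i)}\|^2+\theta_i\|\Delta_k\|^2 .\tag{18}$$
Average (6) over the window. Using (17), (18), $\mathbb E|W_k|\lesssim D\sqrt U$ and $\mu\le1/n$, we obtain
$$E_{t+n}\lesssim K+V+\frac{D\sqrt U}n+a_qD\sqrt V+\frac Un+n\varrho .\tag{19}$$

Summing (18), and using $\|p_t^{(i)}\|\le\theta_iD$, gives
$$K\le2V+\frac Dn\,\mathbb E\sum_im_i\|p_t^{(i)}\|\lesssim V+\frac{D\sqrt U}n .$$
Also $a_qV\lesssim\overline{Q_k}\lesssim U/n$. So (19) becomes
$$E_{t+n}\lesssim V+\frac{D\sqrt U}n+D\sqrt{\frac{a_qU}n}+\frac Un+n\varrho .\tag{20}$$

*Step 2: the motion is controlled by the dissipation of any one sequence.* Let $X=U/(na_j)$. By (17), $\overline{\|d_k^{(j)}\|^2}\lesssim X$. If $j=q$, this already gives $V\lesssim X$.

If $j<q$, drop the superscript and sum by parts using (4):
$$\sum_{k=t}^{t+n-1}\|p_k\|^2=\langle p_{t+n},z_{t+n-1}-z_{t-1}\rangle_t-\theta_j\sum_{k=t}^{t+n-1}\langle d_k,z_k-z_{t-1}\rangle_t .$$
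Each difference of the $z$'s has norm at most $D$. Since $\Delta_k=p_k+d_k$, Cauchy–Schwarz gives
$$V\lesssim X+D\theta_j\sqrt X+\frac Dn\sqrt{U/m_j}.\tag{21}$$

*Step 3: conclusion.* The hypothesis on $n$ is equivalent to $na_j\ge C_1\max(1,\theta_j^2/\omega^2)$, so $n\theta_j\ge1$. We also have $a_q\le\theta_j$ and $m_j\le1$. Hence every term containing $D$ in (20) and (21) is at most $D\theta_j\sqrt X$. Thus
$$E_{t+n}\lesssim X+D\theta_j\sqrt X+n\varrho .$$
Now $U\le2\omega^2D^2$, so $X\le2C_1^{-1}\omega^2D^2\min(1,\omega^2/\theta_j^2)$. It follows that $E_{t+n}\lesssim C_1^{-1/2}\omega^2D^2$, with an implied constant independent of $C_1$. A large enough $C_1$ completes the proof. ∎

### E.3 Proof of Lemma 7

The left side of (5) is analytic in the disc. Hence $G$ is meromorphic there and never equals $-1/\lambda$ for $\lambda\in(0,1]$. Near a pole it would take every value of large modulus, so it has no poles.

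The principal root $\sqrt{1+G}$ has positive real part and equals $1$ at $0$. By the Schwarz lemma it equals $(1+f)/(1-f)$ for an analytic $f$ with $|f(\zeta)|\le|\zeta|$. Therefore $G=4f/(1-f)^2$, which gives both bounds. ∎

### E.4 Proof of Lemma 8

The lemma is in the spirit of Bode's gain–phase relation (Bode, 1945). We prove it directly.

Put $s=(1-\zeta)/(1+\zeta)$ and $\psi(s)=(1+G(\zeta))^{-1/2}$. By Lemma 7, $\psi$ maps the right half-plane to itself, is real on the positive axis, and satisfies $\psi(1)=1$. For $x\in(0,1]$ define
$$w(x)=\frac x{\psi(x)},\qquad\epsilon(x)=\frac{xw'(x)}{w(x)}=1-\frac{x\psi'(x)}{\psi(x)} .$$
The Schwarz–Pick lemma gives $0\le\epsilon\le2$. Hence $0<w\le w(1)=1$.

For $x=u/(2+u)$ we have
$$t(u)=\psi(x),\qquad\Phi(u)=(2+u)w(x),\qquad u\Phi'(u)=(u+2\epsilon(x))\,w(x).$$
These identities give the first assertions of the lemma. They also reduce (9) to
$$w(x)\max\Big\{\epsilon(x),\frac1{xT}\Big\}\gtrsim\frac1A\qquad(1/T\le x\le1).\tag{22}$$

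*Step 1: a derivative bound.* For $b>0$, put $\lambda=b^2/(1+b^2)$. By (5),
$$\Pi(s):=\frac{\psi^2}{s(\psi^2+b^2)}=(1-\lambda)(1+\zeta)\sum_k\pi_k(\lambda)\zeta^k .$$
We have $(1-\lambda)/\sqrt\lambda\le1/b$. So by (8), for $k\ge1$ the coefficient of $\zeta^k$ has modulus at most $3A/(b\min(k,T))$. Hence
$$\Big|\frac{d\Pi}{d\zeta}\Big|\le\frac{3A}b\Big(\frac1{1-|\zeta|}+\frac1{T(1-|\zeta|)^2}\Big).$$
If $|s|\le3$, then $1-|\zeta|\ge\operatorname{Re}s/8$ and $|d\zeta/ds|\le2$. Thus, for $|s|\le3$ and $\operatorname{Re}s\ge1/T$,
$$|\Pi'(s)|=\Big|\frac{\psi^2}{s^2(\psi^2+b^2)}\Big|\cdot\Big|\frac{2b^2}{\psi^2+b^2}\,\frac{s\psi'}\psi-1\Big|\lesssim\frac A{b\operatorname{Re}s}.\tag{23}$$

Fix $x\in[1/T,1]$. At $s=x$ and $b=\psi(x)/2$, the left side is at least $12/(25x^2)$. Therefore
$$w(x)\gtrsim1/A .\tag{24}$$

Let $\tau=\max\{C_2\epsilon(x),1/(xT)\}$, where $C_2$ is a large absolute constant chosen below. It suffices to show $\tau w(x)\gtrsim1/A$. By (24), we may assume $\tau\le1/8$.

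*Step 2: small $\epsilon(x)$ forces a resonance.* Put $\chi(z)=\psi(xz)/\psi(x)$ and
$$\Theta(z)=1-\frac{(\chi-1)(z+1)}{(\chi+1)(z-1)}=\frac{2(z-\chi)}{(\chi+1)(z-1)} .$$
By the Schwarz lemma, $\Theta$ is analytic on the right half-plane, $\operatorname{Re}\Theta\ge0$ and $|\Theta|\le2$. Also $\Theta(1)=\epsilon(x)$.

We use the square-root device from Kolmogorov's inequality for conjugate functions. The bounded harmonic function $\operatorname{Re}\sqrt\Theta$ is at least $\sqrt{|\Theta|/2}$. In the half-plane $\operatorname{Re}z>\tau$, the segment $\tau+i[1,2]$ has harmonic measure at least $0.09$ from the point $1$. So some $z_0$ on this segment satisfies $|\Theta(z_0)|\lesssim\epsilon(x)$.

The Borel–Carathéodory inequality gives $|\Theta|\le3|\Theta(z_0)|$ on the disc $|z-z_0|\le\tau/2$. Choose $C_2$ so that this bound is at most $\tau/128$. On that disc $|z|\le3$, and the formula for $\Theta$ gives
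$$|z-\chi|\le2|\Theta|\,(4+|z-\chi|).$$
Hence $|z-\chi|\le16|\Theta|\le\tau/8$. Cauchy's estimate then gives $|\chi'(z_0)-1|\le1/4$.

*Step 3: conclusion.* At $s=xz_0$, Step 2 implies
$$|\psi(s)|\ge\frac{\psi(x)}2,\qquad\Big|\frac{s\psi'(s)}{\psi(s)}\Big|\ge\frac12,\qquad\vartheta:=\frac{\operatorname{Re}\psi(s)}{|\psi(s)|}\le2\tau\le\frac14 .$$
Also $|s|\le3x$ and $\operatorname{Re}s=\tau x\ge1/T$. Take $b=|\psi(s)|$, so that $|\psi^2+b^2|=2\vartheta b^2$. Then (23) yields
$$\frac1{288\,\tau^2x^2}\le\frac1{2\vartheta|s|^2}\Big(\frac1{2\vartheta}-1\Big)\lesssim\frac A{\psi(x)\,\tau x}.$$
This is $\tau w(x)\gtrsim1/A$, which proves (22). ∎
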